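# The *Red Queen*'s Race in the Markovian World: A 4/3 Law for Stabilizing Drifting Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how fast the unknown state matrix of a fully actuated $n$-dimensional linear system can drift before stabilization becomes impossible. For every constraint on the singular values of the increments, the critical point is reached when their Schatten-$4/3$ norm is of order $n^{-1/4}$. In particular, the critical speed of rank-one drift is $n^{-1/4}$, although prediction on arbitrary regressors already fails at speed $n^{-1/2}$. The threshold is attained by *Red Queen*, a deterministic polynomial-time algorithm that chooses a whole path of gains in hindsight under a multiscale momentum penalty. It needs no stable initial policy and no bound on the state matrix. The converse holds against randomized controllers, even without noise.

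## 1 Introduction

*Now, here, you see, it takes all the running you can do, to keep in the same place. - Lewis Carroll*

The algorithm *Alice* of Zhao and Sun (2019) controls a linear system knowing only its input matrix. Its claimed advantage over methods that start from a stable policy is flexibility, and the evidence is two simulations in which the state matrix changes online. In one, an entry jumps. In the other, the same entry grows without bound. Both changes have rank one, and neither is covered by a theorem.

This raises two questions. How much change can such a controller survive? And does it matter that the change has low rank?

The rank matters for a reason that is specific to feedback. Rank-one drift can cause large prediction errors, but the largest errors require regressors that spread over many directions, and the errors themselves lie in few directions. In closed loop, the errors are the next regressors. The adversary must therefore alternate between amplifying the state and spreading it out again. The exponents $4/3$ and $1/4$ come from this alternation.

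**Related Work:** Classical adaptive control proves stability for sufficiently slow variation within a bounded parameter set (Kreisselmeier, 1986; Middleton and Goodwin, 1988). The search for the exact limits of feedback follows Xie and Guo (2000), who treat unknown nonlinearities.

The closest earlier result is by Yu, Gupta and Wierman (2023). Using convex body chasing, they bound the state in terms of the Frobenius path length of the model, which enters the exponent multiplied by the number of parameters. They allow unknown input matrices and underactuation, which this paper does not. However, they require a known polytope containing every model, and they give no converse. Vaits, Moroshko and Crammer (2013) study online regression with a drifting target. Section 3.1 explains why guarantees of that type, which hold for all regressors, stop short of the threshold found here.

Several ingredients are borrowed. Fantasy states, the momentum penalty and the dead zone come from *Alice*. Probing with geometrically growing inputs comes from Chen and Hazan (2021) and Chen, Ghai, Hazan and Megretski (2021). The former also use Gaussian matrices for a lower bound on time-invariant systems. Estimation on dyadic trees goes back to Chou, Willsky and Benveniste (1994).

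**Major Contributions:**

1) The critical drift speed is determined, up to logarithmic factors, for every drift class defined by singular values (Theorem 5). For rank $r$ it is $r^{-3/4}n^{-1/4}$. For Schatten-$p$ balls it has a phase transition at $p=4/3$.

2) A single algorithm attains all these thresholds. It satisfies a state bound for arbitrary matrix and noise sequences, including jumps and unbounded drift (Theorem 3).

3) The analysis rests on a determinant inequality that uses each state twice, as an error and as a regressor (Theorem 2).

4) Above the threshold, drift chosen in advance forces exponential growth under every controller (Theorem 4).

## 2 Preliminaries

The environment is
$$x_{t+1}=A_tx_t+Bu_t+w_{t+1},\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $n\ge2$. The matrices $A_t$ are unknown and need not be bounded. Their increments are $\Delta_t=A_t-A_{t-1}$, with $\Delta_0=A_0$.

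Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values. Thus $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm. Logarithms are natural. Put
$$\varphi(M)=\|M\|_{4/3}^{4/3}=\operatorname{tr}(MM^{\rm T})^{2/3}.$$

**Assumption 1**: The controller observes the states and knows $B$, which has rank $n$.

The rank condition is necessary, since otherwise $A_t\equiv2I$ cannot be stabilized.

**Assumption 2**: A number $\omega>0$ is known. Either the noise is a deterministic sequence with $|w_t|\le\omega$, or it is i.i.d. centered Gaussian with $\mathbb E|w_t|^2\le\omega^2$.

A *drift class* is a bounded set $\mathcal D\subset\mathbb R^{n\times n}$ that contains a nonzero matrix and satisfies $U\mathcal DV\subset\mathcal D$ whenever $\|U\|_\infty,\|V\|_\infty\le1$. Examples are the unit ball of any unitarily invariant norm and its subset of matrices of rank at most $r$.

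The *critical speed* $\delta^*(\mathcal D)$ is the supremum of those $\delta$ for which some causal, possibly randomized, controller achieves
$$\sup_t\mathbb E|x_t|^2<\infty$$
for every $x_0$, every $A_0$, every admissible noise, and every sequence with $\Delta_t\in\delta\mathcal D$ for $t\ge1$. The results hold for either noise model.

Two standard trace inequalities will be used. For positive semidefinite $P_1,\dots,P_k$,
$$\operatorname{tr}\Big(\sum_iP_i\Big)^{2/3}\le\sum_i\operatorname{tr}P_i^{2/3}\le k^{1/3}\operatorname{tr}\Big(\sum_iP_i\Big)^{2/3}.\tag{2}$$
The first is Rotfel'd's inequality. The second follows from the concavity of $P\mapsto\operatorname{tr}P^{2/3}$. See Bhatia (1997, Chapters IV and V).

## 3 *Red Queen*

After step $s$ the controller knows
$$y_s=x_{s+1}-Bu_s=A_sx_s+w_{s+1}.$$
It can therefore compute the fantasy state $\hat x_{s+1}(K)=y_s+BKx_s$ that any gain $K$ would have produced.

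Let $L=2^J$ be the least power of two with $J\ge1$ and $L\ge300\,n\log L$. Then $J\ge12$ and $L=\Theta(n\log n)$. Put $R_t=|x_t|+\omega$. The algorithm keeps a reference matrix $\hat A$, initially zero, and runs in epochs. Each epoch has a probing phase followed by a regulation phase. By Assumption 1, it suffices to specify $Bu_t$.

**Probing.** A round with gain $g$ occupies $n+1$ steps $\tau,\dots,\tau+n$. It applies
$$Bu_t=-\hat Ax_t+v_t,\qquad v_{\tau+i}=gR_{\tau+i}\,e_{i+1}\quad(0\le i<n),\qquad v_{\tau+n}=0,\tag{3}$$
and records
$$\rho=2\sqrt n\max_{\tau\le t\le\tau+n}\frac{|x_{t+1}-v_t|}{R_t}.$$
The first round of each epoch uses $g=L^2$. If $\rho>g$, another round follows with gain $\rho^2$. Otherwise the round is *accepted*, and the reference matrix becomes
$$\hat A=YX^{-1},\qquad X=\Big[\frac{x_{\tau+i}}{gR_{\tau+i-1}}\Big]_{i=1}^n,\qquad Y=\Big[\frac{y_{\tau+i}}{gR_{\tau+i-1}}\Big]_{i=1}^n.\tag{4}$$
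In an accepted round, column $i$ of $X$ is within $1/(2\sqrt n)$ of $e_i$. Hence $\|X-I\|_\infty\le1/2$, and $X$ is invertible.

**Regulation.** Within this phase, count time from zero. Let $\mathcal I$ be the family of dyadic subintervals of $\{0,\dots,L-1\}$, including the whole interval and the singletons. A collection of $n\times n$ matrices $(C_I)_{I\in\mathcal I}$ defines a path of gains
$$K_s=-B^\dagger\Big(\hat A+\sum_{I\ni s}C_I\Big).$$
At time $t$, *Red Queen* solves
$$\min_{(C_I)}\ \sum_{I\in\mathcal I}|I|^{-1/2}\|C_I\|_2^2\qquad\text{subject to}\qquad\hat x_{s+1}(K_s)=0\quad(0\le s<t),\tag{5}$$
and applies $u_t=K_tx_t$.

**Remark 1.** *Alice* fits one gain to the whole past and penalizes its distance from the previous gain. Problem (5) revises the entire path of gains and penalizes its movement on every time scale.

---

*Red Queen* $(B,\omega)$

---

Set $\hat A=0$.
Repeat forever:
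&emsp;Run probing rounds (3) until one is accepted.
&emsp;Update $\hat A$ by (4).
&emsp;For local time $t=0$ to $L-2$:
&emsp;&emsp;If $|x_t|\le L^2\omega$, end the epoch.
&emsp;&emsp;Otherwise solve (5) and apply $u_t=K_tx_t$.

---

### 3.1 *Red Queen*, the Kalman Filter and Online Prediction

The solution of (5) is a posterior mean under a Gaussian prior that gives time scale $\ell$ the amplitude $\ell^{1/4}$. The random-walk prior of the usual Kalman tracker gives it the amplitude $\ell^{1/2}$.

A standard analysis bounds the relative prediction error for arbitrary regressors and then requires this bound to be below one. That route cannot work here. Let the regressors cycle through $e_1,\dots,e_n$, and let
$$\Delta_t=\delta n^{-1/2}e_1b_t^{\rm T},\qquad b_t\in\{\pm1\}^n,$$
where the $i$-th sign is redrawn at random after each visit to $e_i$. Every increment has rank one and norm $\delta$. Between visits, the response to $e_i$ changes by an unpredictable $\pm\delta\sqrt n\,e_1$. Every predictor therefore has expected error at least $\delta\sqrt n$. To pass $\delta=n^{-1/2}$, the analysis has to use the closed loop.

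## 4 Analysis of *Red Queen*

### 4.1 The Feasibility of the Constraints and the Solution of (5)

Sections 4.1 and 4.2 concern one regulation phase, in local time. Define the feature vectors
$$\psi_t=\big(|I|^{1/4}\mathbf 1\{t\in I\}\,x_t\big)_{I\in\mathcal I}\in(\mathbb R^n)^{\mathcal I}.$$
Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}(\psi_0,\dots,\psi_{t-1})$, and let $h_t=|\psi_t-\Pi_t\psi_t|$. The block $I=\{t\}$ equals $x_t$ in $\psi_t$ and vanishes in all earlier features. Consequently,
$$h_t\ge|x_t|,\qquad h_0^2=|x_0|^2\sum_{j=0}^J2^{j/2}\le4\sqrt L\,|x_0|^2.\tag{6}$$
The states are nonzero while the phase is running, so the vectors $q_t=(\psi_t-\Pi_t\psi_t)/h_t$ are well defined and orthonormal.

**Theorem 1.** *Problem (5) has a unique solution, and $u_t$ can be computed with $\operatorname{poly}(n)$ arithmetic operations. If a matrix $\Theta$ satisfies $\Theta\psi_s=y_s-\hat Ax_s$ for $0\le s\le t$, then*
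$$x_{t+1}=h_t\,\Theta q_t.\tag{7}$$

*Proof:* Form the block row $\hat\Theta=[\,|I|^{-1/4}C_I\,]_{I\in\mathcal I}$. Problem (5) minimizes $\|\hat\Theta\|_2^2$ subject to $\hat\Theta\psi_s=y_s-\hat Ax_s$ for $s<t$. The features are linearly independent by (6). Thus the problem is feasible, and its unique solution is found by inverting a Gram matrix of order $t<L$.

Since $\Theta$ is feasible, the minimum-norm solution is $\Theta\Pi_t$. Therefore
$$x_{t+1}=y_t-\hat Ax_t-\Theta\Pi_t\psi_t=\Theta(\psi_t-\Pi_t\psi_t).\qquad\square$$

### 4.2 Special Case: Drifting System with No Noise

Without noise, the hypothesis of the next theorem holds with $F_s=A_s-\hat A$.

**Theorem 2.** *Suppose a regulation phase has run for $N$ steps, where $1\le N\le L-1$. Suppose that $y_s-\hat Ax_s=F_sx_s$ for $0\le s<N$ and some matrices $F_s$. Then*
$$|x_N|\le2L^{1/4}|x_0|\left[\frac{J+1}{N}\Big(\varphi(F_0)+JL^{1/3}\sum_{s=1}^{N-1}\varphi(F_s-F_{s-1})\Big)\right]^{3N/4}.\tag{8}$$

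*Proof:* **Step 1: representing the drift.** Set $F_s=F_{N-1}$ for $s\ge N$. For the whole interval, put $C_I=F_0$. For any other $I\in\mathcal I$, with parent $I'$, put $C_I=F_{\min I}-F_{\min I'}$. Telescoping gives $\sum_{I\ni s}C_I=F_s$. Hence $\Theta=[\,|I|^{-1/4}C_I\,]_I$ satisfies the hypothesis of Theorem 1 for every $t<N$.

If $I$ is a left child, then $C_I=0$. If $I$ is a right child, then $C_I$ is a sum of $|I|$ consecutive increments. The triangle and Hölder inequalities give
$$\varphi(C_I)\le|I|^{1/3}\sum_{\min I'<s\le\min I}\varphi(F_s-F_{s-1}).$$
On each of the $J$ levels below the root, these ranges of $s$ are disjoint. The first inequality in (2), applied to $\Theta\Theta^{\rm T}$, yields
$$\varphi(\Theta)\le\sum_I|I|^{-1/3}\varphi(C_I)\le L^{-1/3}\varphi(F_0)+J\sum_{s=1}^{N-1}\varphi(F_s-F_{s-1}).\tag{9}$$

**Step 2: the states as errors.** Let $Z$ have columns $x_t/h_{t-1}$ for $t=1,\dots,N$. By (7), $Z=\Theta[q_0,\dots,q_{N-1}]$. The second factor has orthonormal columns, so
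$$\varphi(Z)\le\varphi(\Theta).\tag{10}$$

**Step 3: the states as regressors.** Let $\Gamma$ be the Gram matrix of the vectors $\psi_t/h_{t-1}$ for $t=1,\dots,N$. Let $P_I$ be the coordinate projection of $\mathbb R^N$ onto the indices in $I\cap\{1,\dots,N\}$. By the definition of the features,
$$\Gamma=\sum_{I\in\mathcal I}|I|^{1/2}P_IZ^{\rm T}ZP_I.$$
There are $L/2^j$ intervals of length $2^j$, and their matrices $ZP_IZ^{\rm T}$ sum to $ZZ^{\rm T}$. Applying the first and then the second inequality in (2) gives
$$\operatorname{tr}\Gamma^{2/3}\le\sum_{j=0}^J2^{j/3}\sum_{|I|=2^j}\varphi(ZP_I)\le(J+1)L^{1/3}\varphi(Z).\tag{11}$$

**Step 4: closing the loop.** A Gram determinant is a squared volume. Therefore
$$\prod_{t=0}^Nh_t^2=\det\operatorname{Gram}(\psi_0,\dots,\psi_N)\le h_0^2\det\operatorname{Gram}(\psi_1,\dots,\psi_N)=h_0^2\,\det\Gamma\,\prod_{t=0}^{N-1}h_t^2.$$
It follows that $h_N^2\le h_0^2\det\Gamma$. The arithmetic-geometric mean inequality for the eigenvalues of $\Gamma^{2/3}$ now gives
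$$h_N\le h_0\Big(\frac1N\operatorname{tr}\Gamma^{2/3}\Big)^{3N/4}.$$
Combining this with (6), (9), (10) and (11) proves (8). $\square$

### 4.3 General Drifting System with Noise

Return to global time, and define
$$\Lambda=24(J+1)^2L^{1/3},\qquad\varepsilon_t=\|\Delta_t\|_{4/3}+\frac{|w_{t+1}|}{L^2\omega},\qquad S(s,t)=\sum_{i=s}^{t-1}\big(\Lambda\varepsilon_i^{4/3}-1\big).$$

Consider an epoch that starts at time $t_0$, and a state $x_t$ produced by one of its steps. Put
$$U=\sum_{i=s_0}^{t-1}\varepsilon_i^{4/3},\tag{12}$$
where $s_0$ is the first step of the accepted round of the preceding epoch. In the first epoch, take $s_0=0$. In both cases $s_0\ge t_0-2L$.

**Lemma 4.1.** *(a) If the round starting at $\tau$ is accepted, the new reference matrix satisfies*
$$\|A_{\tau+n}-\hat A\|_{4/3}\le3\sum_{i=\tau+1}^{\tau+n}\varepsilon_i.$$
*(b) If $x_t$ is produced by a probing step, then*
$$\log(R_t/R_{t_0})\le128\,n\log L+U-(t-t_0).$$

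*Proof:* (a) Let $Q_j$ be the coordinate projection onto the indices $i$ with $\tau+i<j$. Then
$$Y=A_{\tau+n}X-\sum_{j=\tau+2}^{\tau+n}\Delta_jXQ_j+W,$$
where column $i$ of $W$ has norm at most $|w_{\tau+i+1}|/(L^2\omega)$. Multiply by $X^{-1}$, and use $\|X\|_\infty\le3/2$, $\|X^{-1}\|_\infty\le2$ and the triangle inequality.

(b) Number the rounds of the epoch $f=0,1,\dots$, with gains $g_f$ and records $\rho_f$. For the last round, compute $\rho_f$ using only the steps before time $t$.

Let $j<t$ be a step of round $f$. The interval $[s_0,j]$ contains at most $(f+3)L$ indices, and $\varepsilon_i\le1+\varepsilon_i^{4/3}$. Part (a), or the convention $\Delta_0=A_0$ in the first epoch, gives
$$\|A_j-\hat A\|_\infty\le3(f+3)L+3U.$$
Also, $|w_{j+1}|\le L^2(1+U)\omega$. Since $x_{j+1}-v_j=(A_j-\hat A)x_j+w_{j+1}$, it follows that
$$\rho_f\le2\sqrt n\,(f+3)L^2(1+U)\le(f+3)L^3(1+U).$$

The gain at least squares between rounds, so $g_f\ge(f+3)^2$. If $\rho_f>g_f$, then $f+3\le\rho_f^{1/2}$, and hence $\rho_f\le L^6(1+U)^2$. The numbers $a_f=\max(g_f,\rho_f)$ therefore satisfy
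$$a_f\le L^{12}(1+U)^4,\qquad a_{f+1}\ge a_f^2.$$
Each step of round $f$ multiplies $R_j$ by at most $g_f+\rho_f+1\le a_f^2/e$. Summing the geometric series of logarithms gives
$$\log(R_t/R_{t_0})+(t-t_0)\le2(n+1)\sum_f\log a_f\le8n\big(12\log L+4\log(1+U)\big).$$
Finally, use $\log(1+U)\le\log L+U/L$ and $32n\le L$. $\square$

**Theorem 3.** *For all sequences $(A_t)$ and $(w_t)$, and all $t\ge0$, Red Queen satisfies*
$$|x_t|\le e^{3L}\Big(|x_0|\,e^{S(0,t)}+\omega\max_{0\le s\le t}e^{S(s,t)}\Big).\tag{13}$$

*Proof:* Consider an epoch starting at $t_0$, whose regulation phase starts at $t_1$. Suppose that $x_t$ is reached after $N=t-t_1\ge1$ regulation steps and that $|x_t|>L^2\omega$. For $t_1\le s<t$, put
$$F_s=A_s-\hat A+\frac{w_{s+1}x_s^{\rm T}}{|x_s|^2}.$$
Then $F_sx_s=y_s-\hat Ax_s$. The last term has rank at most one, and its norm is at most $|w_{s+1}|/(L^2\omega)$ because $|x_s|>L^2\omega$. Together with Lemma 4.1(a), this gives
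$$\|F_{t_1}\|_{4/3}\le3\sum_{i=t_1-n}^{t_1}\varepsilon_i,\qquad\|F_s-F_{s-1}\|_{4/3}\le\varepsilon_s+\varepsilon_{s-1}.$$
By Hölder's inequality, $\varphi(F_{t_1})\le5L^{1/3}U$ and $\sum_s\varphi(F_s-F_{s-1})\le3U$. Since $R_t\le2|x_t|$, Theorem 2 gives
$$R_t\le4L^{1/4}R_{t_1}\big[5(J+1)^2L^{1/3}U/N\big]^{3N/4}.$$
Using $\log z\le ez-2$ and $4L^{1/4}\le L$, we obtain
$$\log(R_t/R_{t_1})\le\log L+11(J+1)^2L^{1/3}U-\tfrac32N.$$
Add Lemma 4.1(b), applied at time $t_1$, and use $129\,n\log L\le(L-1)/2$. The result is
$$\log(R_t/R_{t_0})\le\frac\Lambda2U-(t-t_0)+\frac{L-1-N}{2}.\tag{14}$$
By Lemma 4.1(b), this also holds with $N=0$ for states produced by probing.

Now fix $t$. The theorem is immediate if $t=0$ or $|x_t|\le L^2\omega$. Otherwise, let $\tau<t$ be the latest epoch start for which $\tau=0$ or $|x_\tau|\le L^2\omega$. Any epoch ending strictly between $\tau$ and $t$ ends with a state of norm above $L^2\omega$. Such an epoch has $N=L-1$, so the last term of (14) vanishes for it.

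Sum (14) over the epochs from $\tau$ to $t$, and put $s=\max(0,\tau-2L)$. Each index occurs in the sums (12) of at most two epochs. Hence
$$\log(R_t/R_\tau)\le\Lambda\sum_{i=s}^{t-1}\varepsilon_i^{4/3}-(t-\tau)+\frac L2\le S(s,t)+\frac{5L}2.$$
If $\tau=0$, then $s=0$ and $R_\tau=|x_0|+\omega$. Otherwise $R_\tau\le(L^2+1)\omega\le e^{L/2}\omega$. Both cases give (13). $\square$

**Corollary 4.2.** *Suppose Assumptions 1 and 2 hold. Suppose that, for some constant $b$ unknown to the controller,*
$$\sum_{i=s}^{t-1}\|\Delta_i\|_{4/3}^{4/3}\le\frac{t-s}{4\Lambda}+b\qquad\text{for all }0\le s\le t.\tag{15}$$
*Then Red Queen achieves $\sup_t|x_t|<\infty$ under bounded noise, and $\sup_t\mathbb E|x_t|^2<\infty$ under Gaussian noise.*

*Proof:* Use $(z+z')^{4/3}\le2z^{4/3}+2z'^{4/3}$, $z^{4/3}\le1+z^2$ and $2\Lambda L^{-8/3}\le10^{-3}$. These give
$$S(s,t)\le2\Lambda b+\sum_{i=s}^{t-1}\Big[-\frac12+10^{-3}\Big(1+\frac{|w_{i+1}|^2}{\omega^2}\Big)\Big].$$
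Under bounded noise every summand is negative. Under Gaussian noise, $\mathbb E\exp(\theta|w_i|^2/\omega^2)\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$. Thus $\mathbb Ee^{2S(s,t)}\le e^{4\Lambda b}2^{-(t-s)}$. Square (13) and bound the maximum by a sum. $\square$

### 4.4 Drift That No Controller Can Survive

**Theorem 4.** *Let $1\le r\le n$ and $\delta>0$, and put $\lambda=\delta r^{3/4}n^{1/4}/50000$. There are a unit vector $x_0$ and a random sequence $(A_t)$ with*
$$\operatorname{rank}\Delta_t\le r\ \text{ and }\ \|\Delta_t\|_\infty\le\delta\quad(t\ge1),\qquad\|A_t\|_\infty\le n\delta\quad(t\ge0),$$
*such that every causal randomized controller satisfies*
$$\mathbb P\big(|x_{2T}|\le\lambda^{2T}\big)\le2^{-T}\qquad(T\ge1).$$
*The sequence $(A_t)$ is drawn independently of the noise and the controller's randomness. The noise is otherwise arbitrary and may be zero.*

*Proof:* **Step 1: the construction.** Put $d_1=\min(r,\lfloor n/2\rfloor)\ge r/3$ and $d_0=n-d_1\ge n/2$. Split $\mathbb R^n=E_0\oplus E_1$ orthogonally, with $\dim E_a=d_a$. Write $x^{(a)}$ for the component of $x$ in $E_a$, and take $x_0\in E_0$.

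For $a\in\{0,1\}$ and $j\ge0$, let $G_{a,j}:E_a\to E_{1-a}$ be independent matrices with i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma=\delta/(8\sqrt{d_0})$. Call this law $\mathbb Q$. The Gaussian norm bound (Davidson and Szarek, 2001) states that
$$\mathbb E\|G_{a,j}\|_\infty\le\sigma(\sqrt{d_0}+\sqrt{d_1})\le\delta/4.$$
Thus $\|G_{a,j}\|_\infty\le\delta/2$ with probability at least $1/2$. Let $\mathbb P$ be the law obtained by conditioning each matrix on this event.

Put $\ell_a=\lceil d_a/8\rceil$. Let $A_t$ map $E_a$ into $E_{1-a}$ by
$$A_t|_{E_a}=\sum_{j\ge0}\Big(\ell_a-\Big|\Big\lfloor\frac{t-a}2\Big\rfloor-j\ell_a\Big|\Big)_+G_{a,j}.\tag{16}$$
Between times $t-1$ and $t$, only the block $a=t\bmod2$ changes. At most two of its coefficients change, each by one. The coefficients of each block sum to at most $\ell_a$. The three stated bounds therefore hold under $\mathbb P$.

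The trajectory up to $x_{2T}$ involves only the $2T$ matrices with $j<T$. Hence, for events determined by this trajectory,
$$\mathbb P(\cdot)\le4^T\,\mathbb Q(\cdot).\tag{17}$$

**Step 2: the unobserved component.** Work under $\mathbb Q$. Let $\mathcal F_t$ be generated by the noise, the controller's randomness, and all products $G_{a,j}x_s^{(a)}$ with $s<t$ whose coefficient in (16) is nonzero at time $s$. Then $x_0,\dots,x_t$ and $u_t$ are $\mathcal F_t$-measurable.

Restrict each $G_{a,j}$ to the orthogonal complement of the vectors appearing in its revealed products. Given $\mathcal F_t$, these restrictions are independent and still have i.i.d. $\mathcal N(0,\sigma^2)$ entries. This follows by induction over the revealed products, since each vector is determined by the earlier information and the Gaussian law is rotation invariant.

For $a=t\bmod2$, define
$$D_t=\operatorname{dist}\Big(x_t^{(a)},\ \operatorname{span}\{x_s^{(a)}:0\le s<t,\ t-s\le d_a/2\}\Big).$$
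Then $D_0=1$ and $D_t\le|x_t|$.

Choose $j$ with $|(t-a)/2-j\ell_a|\le\lfloor\ell_a/2\rfloor$. At time $t$, the coefficient of $G_{a,j}$ is at least $\ell_a/2$. At an earlier time $s$, it can be nonzero only if
$$t-s\le2(\lfloor\ell_a/2\rfloor+\ell_a-1)\le d_a/2.$$
For the last inequality, the middle expression is zero if $\ell_a=1$. Otherwise $d_a\ge9$, and the expression is at most $(3d_a+5)/8$.

It follows that, given $\mathcal F_t$, the vector $x_{t+1}^{(1-a)}$ is Gaussian with covariance $v^2I$, where $v\ge\sigma d_aD_t/16$. Moreover, $D_{t+1}$ is the norm of its projection onto an $\mathcal F_t$-measurable subspace of dimension $k\ge d_{1-a}/2$.

**Step 3: growth.** Let $\xi$ be standard Gaussian in $\mathbb R^k$, and let $\mu$ be fixed. Bounding the density by $(2\pi)^{-k/2}$ and the volume of the unit ball by $(2\pi e/k)^{k/2}$ gives
$$\Pr\big(|\mu+\xi|\le z\sqrt k\big)\le\min\{1,(z\sqrt e)^k\}\le\min\{1,z\sqrt e\}.$$
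Integration yields $\mathbb E|\mu+\xi|^{-1/2}\le2e^{1/4}k^{-1/4}\le3k^{-1/4}$. Therefore
$$\mathbb E_{\mathbb Q}\big[D_{t+1}^{-1/2}\mid\mathcal F_t\big]\le3(\beta_aD_t)^{-1/2},\qquad\beta_a=\frac{\sigma d_a}{16}\sqrt{\frac{d_{1-a}}2}.$$
The two alternating gains satisfy
$$\beta_0\beta_1=2^{-15}\delta^2d_0^{1/2}d_1^{3/2}\ge(100\lambda)^2.$$
Hence $\mathbb E_{\mathbb Q}D_{2T}^{-1/2}\le(0.09/\lambda)^T$. Markov's inequality gives $\mathbb Q(D_{2T}\le\lambda^{2T})\le0.09^T$, and (17) completes the proof. $\square$

### 4.5 The 4/3 Law

**Theorem 5.** *There are absolute constants $c,C>0$ such that, under Assumptions 1 and 2, every drift class satisfies*
$$\frac{c}{(\log n)^{7/4}}\ \le\ \delta^*(\mathcal D)\cdot n^{1/4}\sup_{\Delta\in\mathcal D}\|\Delta\|_{4/3}\ \le\ C(\log n)^{3/4}.$$
*Red Queen attains the left inequality without knowing $\mathcal D$.*

*Proof:* If $\delta\sup_{\Delta\in\mathcal D}\|\Delta\|_{4/3}\le(4\Lambda)^{-3/4}$, then (15) holds with $b=\varphi(A_0)$. Since $\Lambda^{3/4}=O(n^{1/4}(\log n)^{7/4})$, Corollary 4.2 gives the left inequality.

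For the right inequality, let $\Delta\in\mathcal D$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. By the singular value decomposition, $\mathcal D$ contains every matrix of rank at most $r$ and spectral norm at most $\sigma_r$.

Suppose that $\delta\sigma_rr^{3/4}n^{1/4}>50000$, and fix a controller. Theorem 4 and the Borel-Cantelli lemma give $|x_{2T}|\to\infty$ almost surely. By Fubini's theorem, this also holds for some fixed sequence with increments in $\delta\mathcal D$. Fatou's lemma then shows that the second moments are unbounded. Thus
$$\delta^*(\mathcal D)\,n^{1/4}\max_r r^{3/4}\sigma_r\le50000.\tag{18}$$
Finally,
$$\sum_r\sigma_r^{4/3}\le(1+\log n)\max_r r\sigma_r^{4/3}.$$
Substitute this into (18) and take the supremum over $\Delta$. $\square$

## 5 Examples

### 5.1 Rank and Schatten Constraints

By Theorem 5 and (18), each critical speed below lies between $c(\log n)^{-7/4}$ times the entry and $C$ times the entry.

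| Drift class | Order of $\delta^*$ |
|---|---|
| Rank at most one, spectral norm at most one | $n^{-1/4}$ |
| Rank at most $r$, spectral norm at most one | $r^{-3/4}n^{-1/4}$ |
| Schatten-$p$ unit ball, $1\le p\le4/3$ | $n^{-1/4}$ |
| Schatten-$p$ unit ball, $4/3\le p\le\infty$ | $n^{1/p-1}$ |

The singular vectors of the increments may change at every step, so the accumulated change can have full rank in each case.

### 5.2 The Environments of *Alice*

Experiment 2 of Zhao and Sun (2019) has a single jump and Gaussian noise. Condition (15) holds for any finite number of jumps of any size, so *Red Queen* is mean-square stable there. The condition also allows rank-one jumps of size $H$ to recur forever, provided they are at least $4\Lambda H^{4/3}$ steps apart.

Their Experiment 3 has the form $A_t=A_0+\delta t\,e_1e_1^{\rm T}$. Corollary 4.2 covers it for $\delta\le(4\Lambda)^{-3/4}$, although $A_t$ is unbounded. The constants here are too conservative to certify their numerical choice of $\delta=0.1$ and $n=3$.

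The logarithmic factors in Theorem 5 are not claimed to be sharp. Theorem 4 remains valid when the controller knows that $\|A_t\|_\infty\le n\delta$, but a much smaller known bound may raise the critical speed.
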